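\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\Ni}{{\mathcal N_i}}
\newcommand{\VC}{V^{\mathrm C}}
\newcommand{\VL}{V^{\mathrm L}}
\newcommand{\VB}{V^{\mathrm{box}}}
\newcommand{\VA}{V^{\mathrm{aff}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\tip}{end}
\DeclareMathOperator{\poly}{poly}
\allowdisplaybreaks

\title{A Tower Law for the Size of Forecast Sets\\ in Robust Network Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents can design robust policies without pooling its models. Each agent commits to a \emph{forecast set} for the signal it passes on, and its neighbors plan against that set. The forecast set is meant to be a small summary of a large private model. We determine how large it has to be. For linear agents with polyhedral constraints and horizon $T$, the answer is a tower of exponentials of height $T+O(1)$. The lower bound holds for two agents with box uncertainty and a scalar link. It applies to forecast sets of every shape and to every interactive design protocol, which may have to exchange nearly as many bits as the models contain. The upper bound is attained, up to any prescribed margin on the links, by one polytope that serves all models on all networks. For two agents with symmetric uncertainty and no inequality constraints, we find the exact trade-off between size and cost: to come within a factor $\alpha$ of the optimum, where $2k-1<\alpha<2k+1$, a tower of height $T/k+O(\log^*T)$ is necessary and sufficient. In contrast, under box uncertainty, the best affine design on any network can be matched, again up to a margin, with polynomially many bits per link.
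\end{abstract}
\textbf{Keywords:} robust optimization; network control; decentralized policy design; forecast sets; communication complexity; decision rules.

\section{Introduction}

Firms in a supply chain and buildings in an energy district have complicated internal operations, but they interact through a few signals, such as order quantities or power flows. It is natural to coordinate them through agreements on these signals alone. Quantity flexibility contracts are a classical example \cite{TL99}. Control theory has developed the same idea through adjustable uncertainty sets \cite{BGJ17,ZKGGL17} and assume-guarantee contracts \cite{GSB20,LB20}.

Darivianakis, Georghiou, Shafiee and Lygeros \cite{DGSL24} give a general robust optimization framework of this kind. Each agent chooses a forecast set, which its neighbors treat as an uncertainty set. The forecast set is an affine image of a fixed \emph{primitive set}, so the agents only negotiate the coefficients of an affine map and keep their models private. The experiments in \cite{DGSL24} show that the primitive set strongly affects the cost. For arborescences, \cite[Corollary~2]{DGSL24} bounds the dimension of a lossless primitive set by a product of the numbers of extreme points of the upstream uncertainty sets, a bound that grows with the private models. This leaves a basic question open. \emph{Can an agent always be summarized for its neighbors by an object whose size depends only on the link between them, and how large must that object be?}

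Most quantitative results on decentralization concern the measurements that a controller uses during operation \cite{SLQWA23,ZM26}. Closer to our question are the limits on linear-quadratic design with restricted model information \cite{FLJ13,LD10}, and the recent study of stability certificates under a given reporting interface \cite{PL26}. These works do not bound the communication needed for constrained robust design.

Without uncertainty, the question has a reassuring answer. Two agents joined by a scalar link minimize a sum of two convex functions of $T$ variables. For Lipschitz functions on a cube, a number of bits polynomial in $T$ and $\log(1/\eps)$ gives accuracy $\eps$, however large the models are \cite{TL87}; see \cite{VWW20} for linear programs. The size of messages is also a classical topic in economics \cite{MR74}, where exponential lower bounds are known for combinatorial allocation \cite{NS06}. Towers of exponentials arise from alternating quantifiers in logic \cite{FG04}. Those constructions are discrete, whereas a linear agent can hedge by mixing its options. To our knowledge, it was not known whether this convexity keeps summaries small.

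The contributions of this paper are as follows.
\begin{itemize}
\item[$\diamond$] We show that near-optimal forecast sets need a primitive set whose dimension is a tower of height $T+O(1)$. The lower bound holds for a scalar link and box uncertainty. It also applies to the number of bits exchanged by any design method, and it shows that sending a whole model can be optimal up to logarithmic factors. The matching upper bound holds on every network and does not depend on the private models or on the number of agents.

\item[$\diamond$] We determine how the size falls when suboptimality is accepted, for two agents with symmetric uncertainty and no inequality constraints. The answer is a staircase with jumps at the odd integers. The height of the tower is about $T$ for every factor between $1$ and $3$, about $T/2$ for every factor between $3$ and $5$, and so on.

\item[$\diamond$] We identify a benchmark that short messages can reach. Under box uncertainty, and up to a margin on the links, neighbors on any network can match the global optimum over all affine policies and all forecast sets with polynomially many bits per link. In \cite{DGSL24}, the joint choice of shapes and affine policies is a bilinear problem treated by block-coordinate descent.
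\end{itemize}

Several of our tools are borrowed. Graphs of polynomials as nearly disjoint sets come from coding theory \cite{KS64}, and Linial \cite{Lin92} iterated such set systems. Nested sets underlie the lower bounds of \cite{FG04}. Our compression of trees uses bisimulation types \cite{HM85}, a worst-case relative of nested distributions \cite{Pfl10}, and barycentric spanners \cite{AK08}. The negotiation combines Talagrand's approximation of zonotopes \cite{Tal90} with multiplicative weights \cite{AHK12}, in the spirit of boosting protocols for convex set disjointness \cite{KLMY19}.

Section~\ref{sec:form} formulates the design problems. Section~\ref{sec:tower} establishes the tower law, Section~\ref{sec:stair} the trade-off with suboptimality, and Section~\ref{sec:box} the polynomial negotiation. The proofs are collected in Appendix~\ref{app:proofs}.

\textbf{Notation:} We write $\mc M=\{1,\dots,M\}$ and $\mc T=\{1,\dots,T\}$. Trajectories are in boldface, and $\bm\xi^t$ is the history of $\bm\xi$ up to stage $t$. We set $a^+=\max\{a,0\}$. The $h$-fold iterate of $x\mapsto2^x$ is $\exp^{(h)}$. The tower of height $h$ is $\tow(h)=\exp^{(h)}(1)$, and $\log^*x=\min\{h\geq0:\tow(h)\geq x\}$. Appendix~\ref{app:notation} lists the remaining notation.

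\section{Problem formulation}\label{sec:form}

We consider $M$ agents on a directed graph. The set $\mc N_i$ contains the agents whose outputs affect agent $i$. A \emph{two-agent instance} has a single arc, from agent $1$, the \emph{sender}, to agent $2$, the \emph{receiver}.

\subsection{Dynamics, constraints, and objective}

Agent $i$ has a known initial state and evolves according to
\begin{equation}\label{eq:dyn}
x_{i,t+1}=A_{i,t}x_{i,t}+B_{i,t}y_{\Ni,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t},\qquad y_{i,t}=C_{i,t}x_{i,t}\in\mb R^d,\qquad t\in\mc T.
\end{equation}
Its uncertainty $\bm\xi_i$ lies in a nonempty polytope $\Xi_i$, and $\Xi_{\mc M}=\prod_i\Xi_i$. Its trajectory $(\bm x_i,\bm u_i)$ must lie in a polyhedron $\mc O_i$, and its cost is
\[
J_i(\bm x_i,\bm u_i)=\sum_{t=1}^T\big(\|Q_ix_{i,t}\|_q+\|R_iu_{i,t}\|_q\big),\qquad q\in\{1,\infty\}.
\]
This is the model of \cite{DGSL24} with the coupling signal written as an output, so that the \emph{link dimension} $d$ can be much smaller than the state dimension. We work with uncertainty feedback and impose no rank conditions. Agents without successors have zero output. We put $N=dT$. An instance is \emph{normalized} if the dynamics and constraints of each agent imply $\bm y_i\in[-1,1]^N$.

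\subsection{Designing policies with centralized information}

When all models and all past uncertainties are shared, the agents solve
\begin{equation}\label{eq:central}
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i=1}^M\ \sup_{\bm\xi_{\mc M}\in\Xi_{\mc M}}J_i(\bm x_i,\bm u_i)\\[2ex]
\text{subject to}&u_{i,t}=\Pi_{i,t}(\bm\xi_{\mc M}^{t-1}),\quad\eqref{eq:dyn},\quad(\bm x_i,\bm u_i)\in\mc O_i\qquad\forall\bm\xi_{\mc M}\in\Xi_{\mc M},\ i\in\mc M,\ t\in\mc T
\end{array}
\end{equation}
over arbitrary policies $\Pi_{i,t}$. We denote the infimum by $\VC$.

\subsection{Designing policies with forecast sets}

A \emph{primitive set} of \emph{dimension} $K=K_1+\dots+K_T$ is a nonempty bounded set $\mc S\subseteq\mb R^{K_1}\times\dots\times\mb R^{K_T}$. It need not be convex. Agent $i$ commits to the forecast set $Y_i\mc S_i+z_i$, where $Y_i$ is block lower triangular. At stage $t$ it announces the block $s_{i,t}$ to its successors. The design problem is
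\begin{equation}\label{eq:local}
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i=1}^M\ \sup_{\bm\xi_i\in\Xi_i,\ \bm s_\Ni\in\mc S_\Ni}J_i(\bm x_i,\bm u_i)\\[2ex]
\text{subject to}&\left.\begin{array}{@{}l}
u_{i,t}=\Gamma_{i,t}(\bm\xi_i^{t-1},\bm s_\Ni^t),\quad s_{i,t}=\sigma_{i,t}(\bm\xi_i^{t-1},\bm s_\Ni^{t-1})\\
\eqref{eq:dyn}\text{ with }\bm y_j=Y_j\bm s_j+z_j\text{ for }j\in\mc N_i\\
(\bm x_i,\bm u_i)\in\mc O_i,\quad\bm s_i\in\mc S_i,\quad\bm y_i=Y_i\bm s_i+z_i
\end{array}\right\}
\begin{array}{l}\forall\bm\xi_i\in\Xi_i\\\forall\bm s_\Ni\in\mc S_\Ni\\\forall i\in\mc M,\ t\in\mc T,\end{array}
\end{array}
\end{equation}
where $\mc S_\Ni=\prod_{j\in\mc N_i}\mc S_j$. The variables are $Y_i$, $z_i$ and the functions $\Gamma_{i,t}$, $\sigma_{i,t}$. We call a feasible solution a \emph{design}. Let $V(\mc S)$ be the infimum when every agent uses $\mc S$, and let $\VL$ be the infimum when the sets $\mc S_1,\dots,\mc S_M$ are free. An arbitrary state forecast set $\mc X_i$ in the sense of \cite{DGSL24} corresponds to announcing the state, $s_{i,t}=x_{i,t}$. Announcements also cover contracts whose forecasts are revised over time.

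When the agents run a design together, induction on $t$ shows that each history $\bm s_i^t$ extends to an element of $\mc S_i$. The design thus yields a feasible solution of Problem~\eqref{eq:central}, and $\VC\leq\VL\leq V(\mc S)$, as in \cite[Theorems~1 and~3]{DGSL24}.

We measure the size of a summary in two ways. The first is the dimension $K$ of a primitive set fixed before the instance is known. The agents then negotiate at most $N(K+1)$ real numbers per forecast set. The second is the number of bits exchanged by a \emph{protocol} in the design phase, where each agent initially knows its own model and has unlimited computing power.

Under hard constraints, any rounding needs a margin. The \emph{$\eps$-perturbed instance} replaces $y_{\Ni,t}$ in \eqref{eq:dyn} by $y_{\Ni,t}+e_{i,t}$, where $e_{i,t}$ is appended to $\xi_{i,t}$ and satisfies $\|e_{i,t}\|_\infty\leq\eps$. A subscript $\eps$ marks its optimal values. Running two designs side by side and averaging them gives
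\[
\VL_\eps\leq(1-\eps/\eps_0)\VL+(\eps/\eps_0)\VL_{\eps_0}\qquad(0<\eps\leq\eps_0),
\]
where the second design is fed the perturbation $(\eps_0/\eps)\bm e_i$. The cost of the margin therefore vanishes with $\eps$ whenever some positive margin is feasible.

\section{The size of forecast sets in constrained networks}\label{sec:tower}

\subsection{A working example}\label{sec:example}

Our example uses a hierarchy of options. An option of level $0$ is a signal, and an option of level $\ell+1$ is a set of options of level $\ell$. Both agents descend one level per stage. Distinct options overlap so little that a receiver who starts from the wrong ones cannot recover, even by mixing them.

Fix a power of two $r_0\geq4$ and put $r_{\ell+1}=r_\ell^{r_\ell/2}$. Let $\mb F_\ell$ be the field with $r_\ell^2$ elements, and let $\mc L_\ell=\mb F_\ell\times\mb F_\ell$. The number $|\mc L_{\ell+1}|=r_\ell^{2r_\ell}$ equals the number of polynomials over $\mb F_\ell$ of degree less than $r_\ell$. Fix a bijection $a\mapsto f_a$ between these two sets, and define
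\[
a[g]=(g,f_a(g))\in\mc L_\ell\qquad(a\in\mc L_{\ell+1},\ g\in\mb F_\ell).
\]
Distinct polynomials of this degree agree at fewer than $r_\ell$ points, and $r_{\ell+1}\geq\max\{r_\ell^2,2^{r_\ell}\}$. Hence, for $a\neq b$ and uniform $g\in\mb F_\ell$,
\begin{equation}\label{eq:ladder}
\mb P\big(a[g]=b[g]\big)\leq\frac1{r_\ell},\qquad\sum_{\ell\geq0}\frac1{r_\ell}\leq\frac4{3r_0},\qquad r_\ell\geq\tow(\ell+2).
\end{equation}
Fix a height $h\geq1$. A \emph{route} of level $\ell$ from $\mc B\subseteq\mc L_h$ is a tuple $c=(b,g_{h-1},\dots,g_\ell)$ with $b\in\mc B$ and $g_j\in\mb F_j$. Its endpoint is $\tip(c)=b[g_{h-1}]\cdots[g_\ell]\in\mc L_\ell$. A \emph{flow} is a sequence $v_h,\dots,v_0$ of real functions on the routes of each level such that
\[
v_{\ell+1}(c)=\sum_{g\in\mb F_\ell}v_\ell(c,g).
\]

Now take $r_0=4$ and $T=h+11$. Identify each $\mc L_\ell$ and $\mb F_\ell$ with the binary strings of the appropriate length. Then $\mc L_0=\{0,1\}^8$, and the routes of level $0$ from $\mc L_h$ are the vertices of a unit cube. For nonempty $\mc A,\mc B\subseteq\mc L_h$, we define a two-agent instance $I(\mc A,\mc B)$ with $d=1$.

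\emph{The sender.} Its uncertainty set is this cube, whose $h+1$ blocks of coordinates are $\xi_{1,1},\dots,\xi_{1,h+1}$. At stage $h+2$ it chooses a probability vector $\mu$ on the vertices, subject to $\sum_c\mu(c)\,c=\bm\xi_1$. Let $\pi_{\mc A}(c)$ be the route $c$ with its first entry replaced by the least element of $\mc A$ if that entry is not in $\mc A$. In stages $h+3,\dots,h+10$ the sender outputs the eight entries of
\[
\bar y=\sum_c\mu(c)\tip(\pi_{\mc A}(c))\in[0,1]^8.
\]
Its other outputs and its cost are zero.

\emph{The receiver.} It has no uncertainty. It chooses a nonnegative flow from $\mc B$ with total mass one, and must fix $v_\ell$ at stage $h+2-\ell$. Its cost is
\[
\Big\|\bar y-\sum_cv_0(c)\tip(c)\Big\|_1.
\]

Both agents have the form of Section~\ref{sec:form}. Let the state record all past inputs, uncertainties and received outputs. Any linear function of these data is then available as an output. The last transition into stage $T$ writes the vector whose norm is the cost into a separate, previously zero, block of the state, which $Q_i$ selects.

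\subsection{Lower and upper bounds}

\begin{theorem}\label{thm:lower}
Let $T\geq12$ and $n=|\mc L_{T-11}|\geq\tow(T-9)$. The instances $I(\mc A,\mc B)$ are normalized and have $n(\log n)^{O(1)}$ nonzero coefficients, all equal to $\pm1$. They satisfy
\[
\VC=\VL=0\quad\text{if }\mc A\subseteq\mc B,\qquad\qquad\VL\geq\VC\geq2/3\quad\text{otherwise}.
\]
They admit no short summary, in the following sense.
\begin{itemize}
\item[(i)] Every randomized protocol that distinguishes the two cases with probability at least $2/3$ exchanges $\Omega(n)$ bits.
\item[(ii)] Suppose that a catalogue of $2^b$ primitive sets of dimension at most $K$ contains, for every $\mc A$, a set with $V(\mc S)<1/3$ on $I(\mc A,\mc A)$. Then $b+47(K+1)\geq n/2$.
\end{itemize}
\end{theorem}

Part (i) covers every decomposition method that certifies the worst-case cost, including the alternating direction method of multipliers used in \cite{DGSL24}. It holds for any multiplicative accuracy, and even if all measurements are shared during operation. Part (ii) covers boxes, ellipsoids, simplices and any other shape, with coefficients of unlimited precision. Its proof shows that, among the sets $\mc A$ of size $n/2$, the agreed triple $(\mc S,Y_1,z_1)$ determines $\mc A$, and hence the sender's entire model.

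\begin{remark}
The obstruction appears at short horizons. For $T=13$ we have $n=2^{128}$. Restricting the top level to $n'$ options, for any power of two $2\leq n'\leq2^{128}$, leaves $4096\,n'$ routes of level $0$. Part (ii) then holds with $n'$ in place of $n$, by the same proof.
\end{remark}

\begin{remark}
Multistage stochastic linear programs face a similar obstruction. Take $\mc A=\{a\}$, and replace the worst case by the expectation over uniform vertices of the cube. The same proof gives value $0$ if $a\in\mc B$ and at least $2/3$ otherwise. If $\mc B$ consists of the strings whose support avoids a given set, this is set disjointness on $\log_2n$ elements. It requires $\Omega(\tow(T-10))$ bits.
\end{remark}

The next theorem shows that a summary independent of the private models nevertheless exists.

\begin{theorem}\label{thm:upper}
For all $T$, $d$ and $0<\eps\leq1$, there is a primitive set $\mc S$, the product of a simplex and a box, of dimension at most $\tow\big(T+2+\log^*(4d/\eps)\big)$, that is universal in the following sense: $V(\mc S)\leq\VL_\eps$ for every normalized instance with horizon $T$ and link dimension $d$, on every graph.
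\end{theorem}

On $I(\mc A,\mc A)$ we have $\VL_\eps\leq8\eps$, because the receiver can ignore the perturbation. The two theorems therefore give the following.

\begin{corollary}\label{cor:tower}
Fix $d\geq1$ and $0<\eps<1/24$. The least dimension $K$ of a primitive set that is universal in the sense of Theorem~\ref{thm:upper} satisfies $\log^*K=T+O(1)$.
\end{corollary}

\section{The trade-off between size and suboptimality}\label{sec:stair}

The working example relies on nonnegativity constraints. We now remove all inequality constraints. An instance is \emph{homogeneous} if the initial states are zero, each $\mc O_i$ is a linear subspace, and each $\Xi_i$ is symmetric about the origin. This includes unconstrained disturbance rejection with norm costs.

For a fixed link dimension $d$, let $K(T,\alpha)$ be the least dimension of a primitive set $\mc S$ such that $V(\mc S)\leq\alpha\VL$ for every homogeneous two-agent instance with horizon $T$. No normalization or margin is needed here.

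\begin{theorem}\label{thm:stair}
Let $k\geq1$ be an integer and let $2k-1<\alpha<2k+1$. Then
\[
\frac Tk-O(1)\ \leq\ \log^*K(T,\alpha)\ \leq\ \frac Tk+\log^*T+O(1),
\]
where the constants depend only on $\alpha$ and $d$. Moreover, suppose that a randomized protocol exchanges at most $b$ bits and, on every such instance, returns a number in $[\VC,\alpha\VL]$ with probability at least $2/3$. Then $\log^*b\geq T/k-O(1)$.
\end{theorem}

The odd integers arise as follows. The agents can cut the horizon into $k$ blocks, commit to a complete scenario at the end of each block, and treat the later correction as a new disturbance. The first block costs the optimum once. Each correction is a difference of two scenarios and costs the optimum twice, giving the factor $2k-1$. Conversely, we construct instances with $k$ blocks in which a receiver that starts from the wrong options must create one unit of positive and one unit of negative flow in every block. This forces a factor arbitrarily close to $2k+1$.

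\section{Negotiating forecast sets with polynomial communication}\label{sec:box}

We return to constrained instances on arbitrary graphs. Let $\VB$ be the infimum of Problem~\eqref{eq:local} over designs whose primitive sets are boxes of any dimension and whose forecast sets lie in $[-1,1]^N$. Let $\VA$ be the infimum over designs with arbitrary primitive sets and affine functions $\Gamma_{i,t}$, $\sigma_{i,t}$. The latter include all affine policies with arbitrary state forecast sets, since the state is then an affine announcement.

\begin{proposition}\label{prop:affine}
If the instance is normalized and every $\Xi_i$ is a box, then $\VB_\eps\leq\VA_\eps$ for all $\eps\geq0$.
\end{proposition}

The boxes in this proposition can have a coordinate for every upstream uncertainty and every walk along which it travels. Such large boxes are unnecessary, and the agents can find small ones without exchanging their models.

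\begin{theorem}\label{thm:box}
Let $0<\eps\leq1$, and suppose that the agents know $M$ and a number $W\geq\VB_\eps$. There is a deterministic protocol in which only adjacent agents communicate, each arc carries at most
\[
\poly(d,T,1/\eps)\cdot\log\big(M(W+2)\big)
\]
bits, and the outcome is a design for the unperturbed instance with cost at most $\VB_\eps+\eps$. Its primitive sets are boxes whose dimensions obey the same bound.
\end{theorem}

Theorem~\ref{thm:box} bounds communication only. We do not claim that the local problems are solvable in polynomial time, and the final policies need not be affine. Table~\ref{tab:summary} summarizes the results. Our lower bounds concern worst-case instances, so they are consistent with the small gaps observed in \cite{DGSL24}, where affine designs are compared with affine designs. Two cases of the trade-off remain open: odd integer values of $\alpha$, and homogeneous instances restricted to box uncertainty. The lower bound in Theorem~\ref{thm:stair} uses uncertainty that is coupled over time.

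\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Instances&Target cost&Dimension&Result\\
\midrule
normalized, any graph&$\VL_\eps$&$\tow(T+O(1))$&Corollary~\ref{cor:tower}\\
homogeneous, two agents&$\alpha\VL$, $|\alpha-2k|<1$&$\tow(T/k+O(\log^*T))$&Theorem~\ref{thm:stair}\\
normalized, box uncertainty&$\VA_\eps+\eps$&polynomial&Prop.~\ref{prop:affine}, Thm.~\ref{thm:box}\\
\bottomrule
\end{tabular}
\caption{Dimension of the primitive set for each target. The first two rows have matching lower and upper bounds.}
\label{tab:summary}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{AHK12} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.
\bibitem{AK08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.
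\bibitem{BGJ17} A.~Bitlislio\u{g}lu, T.~T. Gorecki, and C.~N. Jones. Robust tracking commitment. \emph{IEEE Transactions on Automatic Control}, 62(9), 2017.
\bibitem{CP15} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{ACM Symposium on Theory of Computing}, 2015. arXiv:1412.0588.
\bibitem{DGSL24} G.~Darivianakis, A.~Georghiou, S.~Shafiee, and J.~Lygeros. A robust optimization approach to network control using local information exchange. arXiv:2405.00148, 2024.
\bibitem{FLJ13} F.~Farokhi, C.~Langbort, and K.~H. Johansson. Optimal structured static state-feedback control design with limited model information for fully-actuated systems. \emph{Automatica}, 49(2), 2013.
\bibitem{FG04} M.~Frick and M.~Grohe. The complexity of first-order and monadic second-order logic revisited. \emph{Annals of Pure and Applied Logic}, 130, 2004.
\bibitem{GSB20} K.~Ghasemi, S.~Sadraddini, and C.~Belta. Compositional synthesis via a convex parameterization of assume-guarantee contracts. In \emph{Hybrid Systems: Computation and Control}, 2020.
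\bibitem{HM85} M.~Hennessy and R.~Milner. Algebraic laws for nondeterminism and concurrency. \emph{Journal of the ACM}, 32(1), 1985.
\bibitem{KS92} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5(4), 1992.
\bibitem{KLMY19} D.~Kane, R.~Livni, S.~Moran, and A.~Yehudayoff. On communication complexity of classification problems. In \emph{Conference on Learning Theory}, 2019.
\bibitem{KS64} W.~H. Kautz and R.~C. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Transactions on Information Theory}, 10(4), 1964.
\bibitem{LD10} C.~Langbort and J.-C. Delvenne. Distributed design methods for linear quadratic control and their limitations. \emph{IEEE Transactions on Automatic Control}, 55(9), 2010.
\bibitem{LB20} W.~Lin and E.~Bitar. Decentralized control of constrained linear systems via assume-guarantee contracts. In \emph{American Control Conference}, 2020.
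\bibitem{Lin92} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing}, 21(1), 1992.
\bibitem{MR74} K.~Mount and S.~Reiter. The informational size of message spaces. \emph{Journal of Economic Theory}, 8(2), 1974.
\bibitem{NS06} N.~Nisan and I.~Segal. The communication requirements of efficient allocations and supporting prices. \emph{Journal of Economic Theory}, 129(1), 2006.
\bibitem{PL26} X.~Peng and F.~Liu. Information-induced conservatism frontier of distributed stability certificates. arXiv:2610.29757, 2026.
\bibitem{Pfl10} G.~Ch. Pflug. Version-independence and nested distributions in multistage stochastic optimization. \emph{SIAM Journal on Optimization}, 20(3), 2010.
\bibitem{Raz92} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106(2), 1992.
\bibitem{SLQWA23} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. \emph{SIAM Journal on Control and Optimization}, 61(3), 2023.
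\bibitem{Tal90} M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proceedings of the American Mathematical Society}, 108(2), 1990.
\bibitem{TL99} A.~A. Tsay and W.~S. Lovejoy. Quantity flexibility contracts and supply chain performance. \emph{Manufacturing \& Service Operations Management}, 1(2), 1999.
\bibitem{TL87} J.~N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{Journal of Complexity}, 3(3), 1987.
\bibitem{VWW20} S.~S. Vempala, R.~Wang, and D.~P. Woodruff. The communication complexity of optimization. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2020.
\bibitem{ZKGGL17} X.~Zhang, M.~Kamgarpour, A.~Georghiou, P.~Goulart, and J.~Lygeros. Robust optimal control with adjustable uncertainty sets. \emph{Automatica}, 75, 2017.
\bibitem{ZM26} C.~Zhou and J.~Matias. Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699, 2026.
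\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\subsection*{Preliminaries for the lower bounds}

We use the set disjointness theorem \cite{KS92,Raz92}. If two parties hold subsets of an $n$-element set, every randomized protocol that decides with probability at least $2/3$ whether the subsets are disjoint exchanges $\Omega(n)$ bits in the worst case. The same bound holds for deciding whether $\mc A\subseteq\mc B$ for nonempty sets: complement the second subset, and reserve one element that belongs to both.

In the first lemma, the first entry of a route may range over any finite set $\mc W$ with a given map $\tip:\mc W\to\mc L_h$. Flows may take negative values.

\begin{lemma}\label{lem:track}
Let $a_h\in\mc L_h\setminus\tip(\mc W)$. Let $g_{h-1},\dots,g_0$ be independent and uniform, and put $a_\ell=a_{\ell+1}[g_\ell]$. Let $v_h,\dots,v_0$ be a flow in which $v_\ell$ is a function of $g_{h-1},\dots,g_\ell$. Define
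\[
m_\ell=\sum_cv_\ell(c)^+,\qquad p_\ell=\sum_{c:\,\tip(c)=a_\ell}v_\ell(c)^+.
\]
Then $\mb E\,p_0\leq\mb E[m_0-m_h]+\frac4{3r_0}\mb E\,m_0$.
\end{lemma}

\begin{proof}
For a route $c$ of level $\ell+1$, the number $\sum_gv_\ell(c,g)^+-v_{\ell+1}(c)^+$ is nonnegative. These numbers sum to $m_\ell-m_{\ell+1}$. In particular, $m_h\leq\dots\leq m_0$. A route $(c,g)$ ends at $a_\ell$ only if $g=g_\ell$ and $\tip(c)[g_\ell]=a_{\ell+1}[g_\ell]$. Therefore
\[
p_\ell\leq\sum_c\bm1\big\{\tip(c)[g_\ell]=a_{\ell+1}[g_\ell]\big\}\,v_{\ell+1}(c)^++m_\ell-m_{\ell+1}.
\]
Condition on $g_{h-1},\dots,g_{\ell+1}$, which determine $v_{\ell+1}$ and $a_{\ell+1}$. By \eqref{eq:ladder}, the indicator has mean at most $1/r_\ell$ unless $\tip(c)=a_{\ell+1}$. Thus
\[
\mb E\,p_\ell\leq\mb E\,p_{\ell+1}+\mb E\,m_0/r_\ell+\mb E[m_\ell-m_{\ell+1}].
\]
Sum over $\ell$, and use $p_h=0$ and \eqref{eq:ladder}.
\end{proof}

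\begin{lemma}\label{lem:pack}
Consider two-agent instances indexed by pairs $(\mc A,\mc B)$ of nonempty subsets of a set of even size $n$. Let $c_0<c_1$, and assume the following.
\begin{itemize}
\item[(a)] The sender depends only on $\mc A$ and has zero cost. The receiver depends only on $\mc B$, has no uncertainty, and is constrained only in its inputs.
\item[(b)] The receiver's cost depends on the link only through a fixed subvector $\bar y\in\mb R^{N_0}$, and is $\Lambda$-Lipschitz in $\bar y$ for the $1$-norm. For feasible inputs, a cost of at most $c_0$ implies $\|\bar y\|_1\leq R$.
\item[(c)] $\VC\geq c_1$ whenever $\mc A\not\subseteq\mc B$.
\end{itemize}
If a catalogue of $2^b$ primitive sets of dimension at most $K$ contains, for each $\mc A$, a set with $V(\mc S)<c_0$ on the instance $(\mc A,\mc A)$, then
\[
b+N_0(K+1)\log_2\Big(1+\frac{2R\Lambda}{c_1-c_0}\Big)\geq\frac n2.
\]
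\end{lemma}

\begin{proof}
There are at least $2^{n/2}$ sets $\mc A$ of size $n/2$, so one primitive set $\mc S$ serves at least $2^{n/2-b}$ of them. For each of these, fix a design with cost at most $c_0$. Let $F_{\mc A}:\mc S\to\mb R^{N_0}$ be the affine map from $\bm s_1$ to $\bar y$ in this design. The affine maps on $\mc S$ form a space of dimension at most $N_0(K+1)$, with norm $\|F\|=\sup_{\bm s\in\mc S}\|F(\bm s)\|_1$. By (b), $\|F_{\mc A}\|\leq R$.

Take two such sets $\mc A\neq\mc B$, so that $\mc A\not\subseteq\mc B$. On the instance $(\mc A,\mc B)$, run the sender's policy from the design for $\mc A$. Feed its announcements to the receiver's policy from the design for $\mc B$. By (a), this is feasible in Problem~\eqref{eq:central}. By (b), it costs at most $c_0+\Lambda\|F_{\mc A}-F_{\mc B}\|$. By (c), the maps are therefore at distance at least $\gamma=(c_1-c_0)/\Lambda$. The open balls of radius $\gamma/2$ around them are disjoint and lie in the ball of radius $R+\gamma/2$. Comparing volumes gives $2^{n/2-b}\leq(1+2R/\gamma)^{N_0(K+1)}$.
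\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
The number of routes of level $0$ is $n\prod_{\ell<h}r_\ell^2\leq nr_{h-1}^4\leq n(\log_2n)^4$. Each is a string of $O(\log n)$ bits, and $T=O(\log n)$. This gives the bound on the size of the models. The outputs lie in $[0,1]$, and $n\geq\tow(h+2)$ by \eqref{eq:ladder}.

Suppose that $\mc A\subseteq\mc B$. The sender announces its state and lets $\mu$ be the product distribution with mean $\bm\xi_1$. The receiver lets $v_\ell$ be the distribution of the first $h+1-\ell$ entries of $\pi_{\mc A}(c)$ for $c\sim\mu$. This depends only on $\bm\xi_1^{h+1-\ell}$, which the receiver knows at stage $h+2-\ell$. It is a nonnegative unit flow from $\mc B$, and its cost is zero. Taking the set of state trajectories that occur as the primitive set gives $\VL=\VC=0$.

Suppose that $a_h\in\mc A\setminus\mc B$, and fix any feasible centralized policy. Let $\bm\xi_1$ be the vertex $(a_h,g_{h-1},\dots,g_0)$ with independent uniform $g_\ell$. The only probability vector whose mean is a vertex is the point mass there, so $\bar y=a_0$. Since $a_0$ and all endpoints are binary vectors, the receiver's cost equals
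\[
\sum_cv_0(c)\,\|a_0-\tip(c)\|_1\geq1-p_0.
\]
Lemma~\ref{lem:track} applies with $\mc W=\mc B$ and $m_\ell=1$, and gives $\mb E\,p_0\leq1/3$. Hence $\VC\geq2/3$.

Part (i) follows from the set disjointness theorem. Part (ii) follows from Lemma~\ref{lem:pack} with $N_0=8$, $\Lambda=1$, $R=9$, $c_0=1/3$ and $c_1=2/3$, because $8\log_255<47$.
\end{proof}

\subsection*{Preliminaries for the upper bounds}

For integers $\chi\geq2$ and $h\geq1$, put $\Delta_1=\chi$ and $\Delta_{l+1}=\chi2^{\Delta_l}$. Let $\mathfrak U$ be the complete $\Delta_h$-ary tree of depth $h$.

\begin{lemma}\label{lem:tree}
Let $\mathfrak T$ be a rooted tree of depth $h$, possibly with infinite branching, whose leaves all have depth $h$. Let its nodes other than the root be colored with $\chi$ colors. Then there are a coloring $\kappa$ of $\mathfrak U$ and maps $\phi:\mathfrak T\to\mathfrak U$ and $\psi:\mathfrak U\to\mathfrak T$ that preserve the root, the parent relation and the colors.
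\end{lemma}

\begin{proof}
The type of a leaf is its color. The type of any other node consists of its color, if it has one, and the set of types of its children. Nodes of depth $h+1-l\geq1$ have at most $\Delta_l\leq\Delta_h$ types. Define $\psi$ from the root down, mapping the children of $o\in\mathfrak U$ to children of $\psi(o)$ so that every type among the latter is represented. Give $o$ the color of $\psi(o)$. Define $\phi$ from the root down so that $\psi(\phi(\nu))$ has the type of $\nu$. If this holds at $\nu$, the type of each child of $\nu$ is represented among the images under $\psi$ of the children of $\phi(\nu)$. The definition can therefore be continued.
\end{proof}

Let $\mc S(h,\chi,D)$ be the set of sequences $(\lambda_l,w_l)_{l=1}^h$ in which $w_l\in[-1,1]^D$, $\lambda_h$ is a probability vector on the leaves of $\mathfrak U$, and $\lambda_l$ is its marginal on the nodes of depth $l$. This is the product of a simplex and a box. Since $2\Delta_{l+1}\leq2^{2\Delta_l}$, the number $\Delta=\Delta_h$ is at most $\exp^{(h-1)}(2\chi)$. Also $\Delta\geq\max\{h,\chi\}$. If $D\leq\chi$, the dimension of $\mc S(h,\chi,D)$ is thus at most
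\begin{equation}\label{eq:dim}
h(\Delta^h+D)\leq2\Delta^{\Delta+1}\leq2^{2^\Delta}\leq\exp^{(h+1)}(2\chi).
\end{equation}

We call an element of this set \emph{pure} if $\lambda_h$ is a point mass, so that it describes a path $o_1,\dots,o_h$ in $\mathfrak U$. It suffices to define an agent's response to pure announcements. For general announcements, keep the vectors $w_l$ fixed, draw one leaf independently from each distribution $\lambda_h$ received, and use the expected inputs and expected outgoing announcements. This is causal, because the expectation of a function of the nodes of depth $l$ depends only on the marginals $\lambda_l$. It preserves feasibility and upper bounds on the cost, because the dynamics are affine and the constraints, costs and primitive sets are convex.

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Choose a grid of $\chi=\lceil2/\eps\rceil^d$ points that approximates $[-1,1]^d$ within $\eps/2$ in the $\infty$-norm, and let $\mc S=\mc S(T,\chi,d)$. Since $2\chi\leq2^{4d/\eps}$, the bound on the dimension follows from \eqref{eq:dim}.

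Take any design for the $\eps$-perturbed instance, with primitive sets $\mc S_j$ and maps $F_j(\bm s)=Y_j\bm s+z_j$. Delete from $\mc S_j$ the points with $\|F_j(\bm s)\|_\infty>1$. By normalization, agent $j$ never announces them, so the design stays feasible and its cost does not increase. The histories $\bm s^t$ of the elements of $\mc S_j$ form a tree of depth $T$. Color $\bm s^t$ with a grid point nearest to $F_{j,t}(\bm s^t)$, and take $\kappa_j,\phi_j,\psi_j$ from Lemma~\ref{lem:tree}. The new forecast set of agent $j$ is the image of $\mc S$ under
\begin{equation}\label{eq:newset}
y_{j,t}=\sum_o\lambda_{j,t}(o)\,\kappa_j(o)+\frac\eps2\,w_{j,t}.
\end{equation}

Suppose that agent $i$ receives pure announcements with paths $(o_{j,t})_t$, for $j\in\mc N_i$. At stage $t$ it forms the fictitious histories $\tilde{\bm s}_j^t=\psi_j(o_{j,t})$. These are the histories of one element of $\mc S_j$. Both $y_{j,t}$ and $F_{j,t}(\tilde{\bm s}_j^t)$ are within $\eps/2$ of $\kappa_j(o_{j,t})$. Their difference is therefore an admissible perturbation, and it is known at stage $t$. Agent $i$ applies its old policy to $\bm\xi_i$, these perturbations and the fictitious histories. Its trajectory is exactly a trajectory of the old design, so it satisfies the constraints and the old cost bound.

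The old policy also produces an announcement $\bm s_i\in\mc S_i$ with $\bm y_i=F_i(\bm s_i)$. At stage $t$, agent $i$ now announces the point mass at $\phi_i(\bm s_i^t)$ and
\[
w_{i,t}=\frac2\eps\big(y_{i,t}-\kappa_i(\phi_i(\bm s_i^t))\big)\in[-1,1]^d.
\]
This uses only data of stages before $t$ and satisfies \eqref{eq:newset}. Extending to general announcements gives a design with primitive set $\mc S$ and no greater cost.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:stair}]
\emph{Lower bound.} Choose a power of two $r_0\geq4$ and a number $c_0$ such that
\[
\alpha<c_0<c_1:=\frac{2k+1}{1+3k/r_0}.
\]
Put $N_0=k|\mc L_0|$ and $h=\lfloor(T-N_0-1)/k\rfloor-1=T/k-O(1)$. We may assume that $T$ is large, so $h\geq1$. A \emph{long route} from $\mc B\subseteq\mc L_h$ is a sequence of $k$ routes of level $0$ from $\mc B$, and has $k(h+1)$ entries. For a signed measure $v$ on long routes, let $H_jv\in\mb R^{\mc L_0}$ be its image under the endpoint of the $j$th route. Put $Hv=(H_1v,\dots,H_kv)\in\mb R^{N_0}$.

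The sender has no inputs and no cost. Its uncertainty is a signed measure $\mu$ on long routes from $\mc A$ with $\|\mu\|_1\leq1$, and $\xi_{1,t}$ is the marginal of $\mu$ on the first $t$ entries, for $t\leq k(h+1)$. Thus $\Xi_1$ is a symmetric polytope. In the next $N_0$ stages, the sender outputs $\bar y=H\mu$ through one coordinate of the link. The receiver chooses a signed measure $v$ on long routes from $\mc B$, and must fix its marginal on the first $t$ entries at stage $t+1$. Its only constraints are the linear equations that make these marginals consistent. Its cost is
\[
\|v\|_1+3\|\bar y-Hv\|_1.
\]
The instance is homogeneous and is put in state form as in Section~\ref{sec:example}. If $\mc A\subseteq\mc B$, the sender announces its state and the receiver takes $v=\mu$. Hence $\VL\leq1$.

Suppose that $a\in\mc A\setminus\mc B$, and fix a feasible centralized policy. Let $\mu$ be the point mass at a long route whose $k$ routes start at $a$ and continue with independent uniform field elements. Put $e_j=\|H_j\mu-H_jv\|_1$. Given the first $j-1$ routes of the sender, the $h+1$ marginals of $v$ in block $j$ form a flow as in Lemma~\ref{lem:track}. Here $\mc W$ consists of the sequences of $j-1$ routes followed by an element of $\mc B$, and $\tip$ returns that element. Write $m_h^j$, $m_0^j$ and $p_0^j$ for the quantities in the lemma.

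The entry of $H_jv$ at the sender's $j$th endpoint is at least $1-e_j$ and at most $p_0^j$. The positive mass of a marginal cannot decrease when an entry is added, so $m_0^j\leq m_h^{j+1}$ and $m_0^j\leq\|v\|_1$. Summing the lemma over the blocks gives
\begin{equation}\label{eq:blocks}
k-\sum_{j=1}^k\mb E\,e_j\leq\mb E[m_0^k-m_h^1]+\frac{4k}{3r_0}\,\mb E\|v\|_1.
\end{equation}
Let $\theta$ be the total signed mass of $v$. It is also the total mass of $H_1v$ and of the first marginal. Hence $1-e_1\leq\theta\leq m_h^1$, and
\[
\|v\|_1=2m_0^k-\theta\geq2(m_0^k-m_h^1)+1-e_1.
\]
Combining this with \eqref{eq:blocks} yields
\[
\Big(1+\frac{8k}{3r_0}\Big)\mb E\|v\|_1+3\sum_{j=1}^k\mb E\,e_j\geq2k+1,
\]
and therefore $\VC\geq c_1$.

Let $n=|\mc L_h|\geq\tow(h+2)$. A number in $[\VC,\alpha\VL]$ decides whether $\mc A\subseteq\mc B$, so a protocol needs $\Omega(n)$ bits. Lemma~\ref{lem:pack}, with a single primitive set, $\Lambda=3$ and $R=kc_0$, gives $K(T,\alpha)+1=\Omega(n)$ with a constant depending only on $\alpha$. Both lower bounds follow.

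\medskip
\emph{Upper bound.} Choose $\delta>0$ with $(2k-1)(1+4\delta NT)=\alpha$, and put $\chi=\lceil2/\delta\rceil^N$. Take any design for a homogeneous instance, and let $V_1,V_2$ be the worst-case costs of the two agents. Composing its policies gives the sender's inputs $U_1(\bm\xi)$, the output $\bm y(\bm\xi)$ and the receiver's inputs $U_2(\bm\xi,\bm\xi_2)$, for $\bm\xi\in\Xi_1$ and $\bm\xi_2\in\Xi_2$. Their blocks at stage $t$ depend only on stages before $t$. The map $\bm y(\cdot)$ is bounded because primitive sets are bounded. By homogeneity, the trajectories that satisfy an agent's dynamics and constraints form a linear space, on which its cost is a seminorm. Also, $0\in\Xi_1$ and $0\in\Xi_2$.

\emph{Step 1: splitting the uncertainty.} Put $h=\lceil T/k\rceil$ and $t_j=\min\{jh,T\}$. For each history $\bm\xi^t$, fix a completion $\hat{\bm\xi}(t)\in\Xi_1$, with $\hat{\bm\xi}(0)=0$. Let $\omega_1=1$ and $\omega_j=2$ for $j\geq2$, and define
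\[
\bm\rho_j=\big(\hat{\bm\xi}(t_j)-\hat{\bm\xi}(t_{j-1})\big)/\omega_j.
\]
Blocks with $t_{j-1}=t_j$ are omitted. Then $\bm\xi=\sum_j\omega_j\bm\rho_j$, and $\bm\rho_j\in\Xi_1$ by symmetry and convexity. The vector $\bm\rho_j$ vanishes up to stage $t_{j-1}$, each history $\bm\rho_j^t$ is a function of $\bm\xi^t$, and all of $\bm\rho_j$ is a function of $\bm\xi^{t_j}$. The sender applies $\sum_j\omega_jU_1(\bm\rho_j)$. This is causal and feasible, costs at most $(2k-1)V_1$, and produces the output $\sum_j\omega_j\bm y(\bm\rho_j)$.

\emph{Step 2: a forecast set for one block.} Fix $j$, and consider the vectors $\bm\rho\in\Xi_1$ that vanish up to stage $t_{j-1}$. They define a tree of depth $t_j-t_{j-1}$. Its nodes of time $t$ are the histories $\bm\rho^t$ for $t_{j-1}\leq t<t_j$. Its leaves, of time $t_j$, are the whole vectors $\bm\rho$. The sender knows the node $\nu_t$ of $\bm\rho_j$ at stage $t+1$.

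Fix a leaf $\bm\rho(\nu)$ below each node $\nu$. If $\nu$ has time $t$ and parent $\nu'$, then $\bm\rho(\nu)$ and $\bm\rho(\nu')$ agree up to stage $t-1$. Hence the differences
\[
\bm y_\nu=\bm y(\bm\rho(\nu))-\bm y(\bm\rho(\nu')),\qquad\bm u_\nu=U_2(\bm\rho(\nu),0)-U_2(\bm\rho(\nu'),0)
\]
vanish up to stage $t$. The input $\bm u_\nu$ is feasible for the receiver under the link signal $\bm y_\nu$ and zero uncertainty, and it costs at most $2V_2$.

The vectors $\bm y_\nu$ of time $t$ form a bounded set. Choose from it a basis of its span whose determinant, in absolute value, is at least half the supremum. By Cramer's rule, every $\bm y_\nu$ has coefficients in $[-2,2]$ in this basis. Let $P_t$ have the basis vectors as columns and let $G_t$ have the corresponding vectors $\bm u_\nu$ as columns, both padded with zeros to $N$ columns. Write $\bm y_\nu=P_t\beta(\nu)$ with $\beta(\nu)\in[-2,2]^N$. Color $\nu$ by rounding $\beta(\nu)$, with error at most $\delta$ in each entry, to a fixed grid of $\chi$ points. Take $\kappa,\phi,\psi$ from Lemma~\ref{lem:tree}.

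The forecast set of the block is the image of $\mc S(t_j-t_{j-1},\chi,N)$ under
\begin{equation}\label{eq:blockset}
\bm y(\bm\rho(\mathrm{root}))+\sum_{t=t_{j-1}+1}^{t_j}P_t\Big(\sum_o\lambda_t(o)\,\kappa(o)+\delta w_t\Big),
\end{equation}
where we index depths by time and $(\lambda_t,w_t)$ is announced at stage $t+1$. The map is lower triangular because $P_t$ vanishes up to stage $t$. The announcement for $t=T$ affects no output and no input, and is omitted. The sender announces the point mass at $\phi(\nu_t)$ and $w_t=(\beta(\nu_t)-\kappa(\phi(\nu_t)))/\delta$. The sum \eqref{eq:blockset} then telescopes to $\bm y(\bm\rho_j)$.

\emph{Step 3: the receiver's response.} Given a pure announcement with path $(o_t)_t$, let $\tilde{\bm\rho}$ be the leaf of the path $(\psi(o_t))_t$. Then \eqref{eq:blockset} equals
\[
\bm y(\tilde{\bm\rho})+\sum_tP_t\gamma_t,\qquad\gamma_t=\kappa(o_t)+\delta w_t-\beta(\psi(o_t)),\qquad\|\gamma_t\|_\infty\leq2\delta.
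\]
The response is $U_2(\tilde{\bm\rho},\bm\xi_2)+\sum_tG_t\gamma_t$ if $j=1$, and $U_2(\tilde{\bm\rho},0)+\sum_tG_t\gamma_t$ otherwise. It is causal, because $\tilde{\bm\rho}^t$ and $\gamma_t$ are known at stage $t+1$ and $G_t$ vanishes up to stage $t$. By linearity, it is feasible and costs at most $(1+4\delta NT)V_2$. Extend it to general announcements by averaging.

Finally, take the product of the primitive sets of the blocks. Add the maps \eqref{eq:blockset} and the responses with the weights $\omega_j$. This is a design with cost at most $\alpha(V_1+V_2)$, and its primitive set depends only on $T$, $d$ and $\alpha$. By \eqref{eq:dim}, its dimension is at most $k\exp^{(h+1)}(2\chi)$. Since $\log^*(2\chi)\leq\log^*T+O(1)$, the upper bound follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:affine}]
The perturbed instance also has box uncertainty, so it suffices to treat $\eps=0$. Take an affine design. Let $\sigma_i$ be the map $(\bm\xi_i,\bm s_\Ni)\mapsto\bm s_i$, let $\sigma_i'$ be its linear part, and let $\bar{\bm\xi}_i$ be the center of $\Xi_i$. By strict causality, the equations $\bar{\bm s}_i=\sigma_i(\bar{\bm\xi}_i,\bar{\bm s}_\Ni)$ have a unique solution. Write $\Xi_i=\bar{\bm\xi}_i+\sum_t\Xi_{i,t}$, where $\Xi_{i,t}$ is a centered box supported on stage $t$. Define
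\[
\mc K_{i,1}=\{0\},\qquad\mc K_{i,t+1}=\sigma_i'\Big(\Xi_{i,t}\times\prod_{j\in\mc N_i}\mc K_{j,t}\Big),\qquad\mc S_i'=\bar{\bm s}_i+\sum_{t=1}^T\mc K_{i,t}.
\]
Each $\mc K_{i,t}$ is a linear image of a box and vanishes before stage $t$. In particular, $\mc K_{i,T+1}=\{0\}$. So $\mc S'=(\mc S_i')_i$ is a fixed point of the monotone map $\Sigma$ on tuples of nonempty sets given by $\Sigma(\mc X)_i=\sigma_i(\Xi_i\times\mc X_\Ni)$. By strict causality, the $T$th iterate $\Sigma^T(\mc X)$ does not depend on $\mc X$. The tuple $\mc S$ of the given design satisfies $\Sigma(\mc S)\subseteq\mc S$. Hence $\mc S'=\Sigma^T(\mc S)\subseteq\mc S$.

In the new design, agent $j$ announces at stage $t$ the box coordinates of a point of $\mc K_{j,t}$. Agent $i$ adds these points to $\bar{\bm s}_j$, obtains an element of $\mc S_j'\subseteq\mc S_j$ causally, and applies its old policy. It computes its own point of $\mc K_{i,t+1}$ by applying $\sigma_i'$ to the data of stage $t$. The design is feasible and costs no more than before. Every point of its forecast set $Y_i\mc S_i'+z_i$ is the output of a feasible trajectory, and so lies in $[-1,1]^N$.
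\end{proof}

\subsection*{Preliminaries for the proof of Theorem~\ref{thm:box}}

A centered zonotope is a set $Z=Y[-1,1]^K\subseteq\mb R^N$. Its support function is $h_Z(g)=\max_{\zeta\in Z}g^\top\zeta=\|Y^\top g\|_1$. We use the following theorem of Talagrand \cite{Tal90}; see also \cite[Theorem~1.1]{CP15}. For every such $Z$ and $0<\delta<1$, there is a centered zonotope $Z'$ generated by $O(\delta^{-2}N\log(2N))$ columns with $|h_{Z'}-h_Z|\leq\delta h_Z$.

Write $\mb B=[-1,1]^N$, and suppose that $Z\subseteq\mb B$. Apply the theorem with $\delta/2$ and round the generators, keeping zero entries at zero. This gives a \emph{sketch} $\widehat Z$ of $\poly(N,1/\delta)$ bits with $|h_{\widehat Z}(g)-h_Z(g)|\leq\delta$ for $\|g\|_1\leq1$. The sketch of a singleton is obtained by rounding. We also use that, for compact convex sets, $h_Z\leq h_{Z'}+\delta$ on the unit $1$-norm ball implies $Z\subseteq Z'+\delta\mb B$.

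\begin{proof}[\bf Proof of Theorem~\ref{thm:box}]
A forecast set with a box as primitive set is described by a \emph{contract} $\mc Z=(Z_0,\dots,Z_T)$. Here $Z_0=\{z\}$, and $Z_t$ is the centered zonotope generated by the columns of $Y$ for stage $t$, which vanishes before stage $t$. The output is $\sum_t\zeta_t$, where $\zeta_t\in Z_t$ is announced at stage $\max\{t,1\}$. The choice of generators does not matter, since $\zeta_t$ can be converted into any box coordinates when it is announced. If the forecast set lies in $\mb B$, so does each $Z_t$.

An \emph{offer} of agent $i$ consists of a number $c_i\geq0$, a contract $\mc Z_i$, and contracts $\mc Z_{ij}$ for $j\in\mc N_i$, with all sets in $\mb B$. We require that, in the $\eps$-perturbed instance, agent $i$ has a feasible policy that honors $\mc Z_i$ at cost at most $c_i$ whenever each neighbor $j$ honors $\mc Z_{ij}$.

\emph{The protocol.} Put $\delta=\eps/(10(T+1))$ and $\eta=\delta/9$. Let $\mc G$ be a $\delta$-net of the unit $1$-norm ball, in that norm, with $|\mc G|\leq(3/\delta)^N$. An index $\iota=(j,i,t,g)$ consists of an arc $j\to i$, a time $0\leq t\leq T$ and a point $g\in\mc G$. There are at most $P=M^2(T+1)|\mc G|$ indices. Both ends of the arc keep a price $w_\iota$, initially $\eta\eps/(2P)$. Given offers, define
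\[
\gamma_\iota=h_{Z_{j,t}}(g)-h_{Z_{ij,t}}(g)\in[-2,2].
\]
The expression $\sum_ic_i+\sum_\iota w_\iota\gamma_\iota$ splits into one term per agent, which involves only its own offer and the prices on its arcs. In each round, every agent chooses an offer that minimizes its term within $\eps/(2M)$. The ends of each arc $j\to i$ exchange sketches of $\mc Z_j$ and $\mc Z_{ij}$. From these, both compute the same estimate $\widehat\gamma_\iota$, which is within $2\delta$ of $\gamma_\iota$. They multiply $w_\iota$ by $1+\eta\gamma_\iota'$, where
\[
\gamma_\iota'=\widehat\gamma_\iota-2\delta\in[\gamma_\iota-4\delta,\gamma_\iota]\subseteq[-3,2].
\]

\emph{Convergence.} Write $V=\VB_\eps$. Any design counted in $V$ yields offers with all $\gamma_\iota=0$. The chosen offers therefore satisfy $\sum_ic_i+\sum_\iota w_\iota\gamma_\iota\leq V+\eps/2$. So the sum of the prices increases by at most $\eta(V+\eps/2-\sum_ic_i)$ in each round. Let bars denote averages over $L$ rounds, with Minkowski averages for sets. The final prices satisfy
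\begin{equation}\label{eq:prices}
0\leq\sum_\iota w_\iota\leq\eta L\Big(V+\eps-\sum_i\bar c_i\Big).
\end{equation}
Hence $\sum_i\bar c_i\leq V+\eps$. Now bound a single price by \eqref{eq:prices}, and use $\ln(1+x)\geq x-x^2$ for $|x|\leq1/2$. This gives
\[
\bar\gamma_\iota'\leq9\eta+\frac1{\eta L}\ln\frac{2PL(W+\eps)}\eps\leq2\delta
\]
for a suitable $L=\poly(d,T,1/\eps)\log(M(W+2))$. Thus $\bar\gamma_\iota\leq6\delta$. Support functions are additive under Minkowski sums, and those of subsets of $\mb B$ are $1$-Lipschitz for the $1$-norm. Consequently,
\begin{equation}\label{eq:incl}
\bar Z_{j,t}\subseteq\bar Z_{ij,t}+8\delta\mb B.
\end{equation}

\emph{The design.} Let $\mb B_t$ be the set of vectors in $\mb B$ that vanish before stage $t$. Let $Z_{j,t}^\star$ be the average of the sketches of $Z_{j,t}$, plus $\delta\mb B_t$. Agent $j$ and its successors all know these sets, and they define a forecast set whose primitive set is a box of the stated dimension. By \eqref{eq:incl},
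\[
\bar Z_{j,t}\subseteq Z_{j,t}^\star\subseteq\bar Z_{j,t}+2\delta\mb B\subseteq\bar Z_{ij,t}+10\delta\mb B.
\]
When agent $i$ receives $\zeta_{j,t}\in Z_{j,t}^\star$, it writes this point as the average of $L$ points, one from the set $Z_{ij,t}$ of each round, plus a remainder in $10\delta\mb B_t$. The remainders add up to a perturbation of size at most $10\delta(T+1)=\eps$, which is known causally. Agent $i$ runs the policies of its $L$ offers, each on its own points and all with this perturbation and the true $\bm\xi_i$. It averages their inputs and announcements. By convexity, the resulting trajectory is feasible and costs at most $\bar c_i$. Its announcements lie in $\bar Z_{i,t}\subseteq Z_{i,t}^\star$. This is a design for the unperturbed instance with cost at most $V+\eps$. Each arc has carried $2L(T+1)$ sketches, which gives the bound on communication.
\end{proof}

\section{Summary of notation}\label{app:notation}

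\noindent\textbf{Sizes:} $M$ is the number of agents, $T$ the horizon, $d$ the link dimension, and $N=dT$. The dimension of a primitive set is $K$ (Section~\ref{sec:form}).

\noindent\textbf{Optimal values:} $\VC$ is the centralized value, $\VL$ the value with unrestricted forecast sets, and $V(\mc S)$ the value with primitive set $\mc S$ (Section~\ref{sec:form}). The values $\VB$ and $\VA$ refer to box primitive sets and affine designs (Section~\ref{sec:box}). A subscript $\eps$ adds a margin on every link.

\noindent\textbf{Working example:} $\mc L_\ell$ is the set of options of level $\ell$, $a[g]$ the option reached from $a$ by the field element $g$, and $\tip(c)$ the endpoint of a route. The sets $\mc A,\mc B\subseteq\mc L_h$ are the private data of the sender and the receiver (Section~\ref{sec:example}).

\end{document}
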